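# Compact relaxations of 2-norm k-hyperplane clustering: the optimal factor is n^{-1/2} up to logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2-norm $k$-hyperplane clustering problem asks for $k$ hyperplanes minimizing the sum of squared Euclidean distances from $m$ points of $\mathbb R^n$ to their closest hyperplane. Coniglio (2026) obtained lower bounds within a factor $1/n$ by switching to polyhedral norms. We consider all relaxations of the set of squared-distance vectors, allowing auxiliary variables, disjunctions and arbitrary dependence on the data. The factor is required to hold on every subset of the points.

For $2\le r\le m$, a relaxation with $m^{O(r)}$ linear inequalities has factor $\Omega(\min\{1,\sqrt{r/n}\})$. Our main result is that the exponent $1/2$ is optimal: no relaxation with polynomially many convex constraints, each on a bounded number of variables, improves on $n^{-1/2}$ by more than a polylogarithmic factor. For constraints of this kind and fixed $k$ and $\eta>0$, a factor $n^{-1/2+\eta}$ needs $\exp(\Omega(n^{\eta/4}))$ constraints, already on explicit instances with polynomially many points. The bounds are unconditional.

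## 1 Introduction

Given points $a_1,\dots,a_m\in\mathbb R^n$, the problem $k$-HC$_2$ is to find hyperplanes $H_j=\{x:w_j^\top x=\gamma_j\}$, $j\in[k]$, minimizing $\sum_i\min_j d_2(a_i,H_j)^2$. Its usual formulation has binary assignment variables and the nonconvex constraints $\|w_j\|_2\ge1$. We ask how much is lost when these constraints are replaced by a tractable system.

**Previous works.** The problem was studied by Bradley and Mangasarian (2000); see Bentert et al. (2025) for its complexity. Coniglio (2026, Theorem 1) turns inequalities between norms into inequalities between optimal values. For the 1-norm and the ∞-norm, this gives disjunctive relaxations with factor $1/n$. Remark 1 discusses the combination of the two norms.

Relaxing a semidefinite constraint to its small principal submatrices is a standard device (Ahmadi and Majumdar, 2019; Blekherman et al., 2020). Fawzi (2021) and Song and Parrilo (2021) use hypercontractivity to bound the size of approximations of the semidefinite cone. Their approximations must work for all objectives at once, and Song and Parrilo point out that using the problem data may help. Here the relaxation sees the data, and it only needs to handle sums of $m$ known rank-one objectives.

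For constraint satisfaction, Chan et al. (2016) and Kothari, Meka and Raghavendra (2017) transfer lower bounds from hierarchies to all linear relaxations. Kothari and Lin (2026) obtain exponential bounds for semidefinite relaxations. Our gap is of a different kind, since one semidefinite constraint of order $n+1$ closes it.

**Contributions.** Theorem 1 raises the factor $1/n$ to order $\sqrt{r/n}$, with no binary variables besides the assignment variables. Theorem 2, the main result, shows that the exponent $1/2$ cannot be improved by any small relaxation built from convex constraints on few variables, however these constraints are chosen.

## 2 Preliminaries

Let $A=\{a_1,\dots,a_m\}$. For a hyperplane $H$, put $d(H)=(d_2(a_i,H)^2)_{i\in[m]}$.

**Definition 1.** A *relaxation* is a set $\mathcal C\subseteq\mathbb R^m_+$ containing $d(H)$ for every hyperplane $H$. For $S\subseteq A$, let
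$$\mathrm{cost}_{\mathcal C}(S)=\inf_{d\in\mathcal C}\sum_{a_i\in S}d_i,\qquad \mathrm{cost}_2(S)=\min_H\sum_{a_i\in S}d_2(a_i,H)^2 .$$
For $B\subseteq A$, let $\mathrm{OPT}_{\mathcal C}(B)$ and $\mathrm{OPT}_2(B)$ be the least total costs of a partition of $B$ into at most $k$ clusters. We say that $\mathcal C$ has *factor* $\rho$ if
$$\rho\,\mathrm{OPT}_2(B)\le \mathrm{OPT}_{\mathcal C}(B)\le \mathrm{OPT}_2(B)\qquad\text{for all }B\subseteq A .$$

Thus each hyperplane gets a copy of $\mathcal C$, and the assignment variables switch its distances on and off. Coniglio's guarantees hold for all $B$. Without this requirement, for $k=1$ the optimal value could simply be written in as a constraint.

**Definition 2.** A *piece of width* $\ell$ is the projection onto $d$ of a set defined by linear equations and by constraints $y_E\in \mathcal K$. Here $y_E$ lists at most $\ell$ variables and $\mathcal K$ is any closed convex set. A relaxation has *size* $N$ and *width* $\ell$ if it is a union of such pieces with $N$ constraints in total, counting at least one per piece. Equations are not counted.

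Linear inequalities have width 1, using slack variables. Second-order cones split into cones of width 3, and exponential and power cones also have width 3. Adding $q$ binary variables multiplies the size by at most $2^q$. The polyhedral-norm relaxations of Coniglio are therefore covered.

We write $Y=Y_+-Y_-$ for the spectral decomposition of a symmetric matrix into its positive and negative parts. Recall that $\mathrm{cost}_2(S)$ is the least eigenvalue of the centered scatter matrix of $S$.

## 3 Approximating k-HC₂ without branching on the hyperplanes

Let $\hat a_i=(a_i,1)$. Introduce a symmetric matrix variable $Z$ of order $n+1$, and impose
$$\sum_{h=1}^nZ_{hh}=1,\qquad Y_{ij}=\hat a_i^\top Z\hat a_j,\qquad d_i=Y_{ii}.\tag{1}$$
A hyperplane with $\|w\|_2=1$ corresponds to $Z=(w,-\gamma)(w,-\gamma)^\top$.

**Lemma 1.** *Let $r\ge2$. If all principal submatrices of $Y$ of order at most $r$ are positive semidefinite, then $\|Y_-\|_F\le \operatorname{tr}Y/\sqrt{r-1}$.*

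**Theorem 1.** *Let $2\le r\le m$. The following hold for every $k$.*

*(a) Add to (1) that all principal submatrices of $Y$ of order $r$ are positive semidefinite. This relaxation has factor $1/(1+\sqrt{n/(r-1)})$.*

*(b) Adding instead at most $(5m)^{2r}$ suitable linear inequalities gives factor $1/(1+2\sqrt{n/(r-1)})$.*

For $r=2$, part (a) uses $\binom m2$ second-order cones and has factor $1/(1+\sqrt n)$. Both bounds hold cluster by cluster. Refitting the clusters of an optimal relaxed partition therefore gives a solution of cost at most $\mathrm{OPT}_2/\rho$.

**Remark 1.** Corollary 2 in the appendix of Coniglio (2026), in the version we used, states a factor above $1/2$ for the constraint $\min\{\|w\|_1,\sqrt n\|w\|_\infty\}\ge1$. This fails for $n\ge4$. Take $k=1$ and the points $\pm e_1,\dots,\pm e_n$, so that $\mathrm{OPT}_2=2$. The vector $w=(n^{-1/2},1/n,\dots,1/n)$ is feasible and, with $\gamma=0$, costs less than $4/n$. So the order $1/n$ is the correct baseline.

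## 4 Tightness of the exponent

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$, all $k\ge1$ and all integers $1\le L\le\log_2 n$. There is an explicit set of $m\le n^{CL^2}+k^2n$ points in $\mathbb R^n$ on which every relaxation of size $N$, width $\ell$ and factor $\rho$ satisfies*
$$\rho\le C\,L^{10}\,n^{1/L}\,\frac{(\ell\log(Nn))^3}{\sqrt n}.$$

**Corollary 1.** *Fix $k$, and consider relaxations of bounded width.*

*(a) The best factor that relaxations of size polynomial in $m$ and $n$ can guarantee lies between $1/(1+\sqrt n)$ and $(\log n)^{O(1)}/\sqrt n$.*

*(b) For fixed $0<\eta<1/2$, there are instances with $n^{O(1/\eta^2)}$ points on which factor $n^{-1/2+\eta}$ needs size $\exp(\Omega(n^{\eta/4}))$.*

*(c) For fixed $0<\eta<1/6$, there are instances with $n^{O(1/\eta^2)}$ points on which a constant factor needs size $\exp(\Omega(n^{1/6-\eta}))$.*

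*Proof.* For (a), use Theorem 1(a), and Theorem 2 with $L=\lfloor\log_2n\rfloor$, for which $\log m=O(\log^3n)$. For (b) and (c), take $L=\lceil4/\eta\rceil$. □

The proof of Theorem 2 builds, for a random cluster, a signed measure on normal vectors $w$. It imitates a Gaussian whose variance has been almost removed in the direction of every point of the cluster. No true Gaussian can do this, because the cluster is well conditioned. Nevertheless, any fixed nonnegative test function is very unlikely to expose the negativity, and a small relaxation supplies only few test functions.

Passing to nonnegative factorizations is due to Yannakakis (1991). Fixing coordinates until the rest are spread is the method of Göös et al. (2016) and Kothari, Meka and Raghavendra (2017). Truncating a planted distribution follows pseudo-calibration (Barak et al., 2019), which Brown-Cohen and Raghavendra (2020) applied to extended formulations. What is specific here is the Gaussian construction and the estimates of Lemmas 3–5.

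## 5 Concluding remarks

The exponent of $n$ is now determined for compact relaxations of bounded width. The dependence on the size is not: Theorem 1 gains a square root of $\log N/\log m$, while Theorem 2 allows a cube of $\log N$. Theorem 2 concerns relaxations in the sense of Definition 1. It does not bound arbitrary algorithms, or models that use the assignment variables in other ways.

## A Proofs of the approximation factors

**Proof of Lemma 1.** Rows with a zero diagonal entry vanish, so delete them and assume $\operatorname{tr}Y=1$. Draw $i_1,\dots,i_r$ independently with probabilities $Y_{ii}$. Define matrices $E,F$ of order $r$ with zero diagonal and, for $u\ne v$,
$$E_{uv}=\frac{Y_{i_ui_v}}{\sqrt{Y_{i_ui_u}Y_{i_vi_v}}},\qquad F_{uv}=\frac{(Y_-)_{i_ui_v}}{\sqrt{Y_{i_ui_u}Y_{i_vi_v}}}.$$
The matrix $I+E$ is a rescaled principal submatrix of $Y$, possibly with repeated indices, so it is positive semidefinite. Hence
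$$0\le\operatorname{tr}\big((I+E)(I+F)^2\big)=r+2\operatorname{tr}EF+\operatorname{tr}F^2+\operatorname{tr}EF^2 .$$
The expectations of the three traces are $-r(r-1)\|Y_-\|_F^2$, $r(r-1)\|Y_-\|_F^2$ and $-r(r-1)(r-2)\operatorname{tr}Y_-^3\le0$. Therefore $r(r-1)\|Y_-\|_F^2\le r$. □

**Proof of Theorem 1.** Both systems below are valid when $Z\succeq0$, and both imply $d\ge0$. Fix a cluster $S$ with $\lambda=\mathrm{cost}_2(S)>0$. Let $A_c$ have the centered points of $S$ as rows, and put $U=(A_c^\top A_c)^{-1}A_c^\top$. Then $\|U\|^2=1/\lambda$, and $U$ times the matrix with rows $\hat a_i^\top$, $a_i\in S$, equals $[I\ \,0]$. By (1),
$$1=\operatorname{tr}(UY_SU^\top)\le\operatorname{tr}(Y_S)_+/\lambda .$$
The matrix $Y_S$ has rank at most $n+1$ and nonnegative trace, so it has at most $n$ negative eigenvalues. Thus
$$\lambda\le\operatorname{tr}Y_S+\sqrt n\,\|(Y_S)_-\|_F .\tag{2}$$
Lemma 1 now gives (a).

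For (b), let $\eta=1/(8m)$. For each index set $R$ with $1\le|R|\le r$, impose $u^\top Y_Ru\ge0$ for all $u$ in an $\eta$-net of the unit sphere of $\mathbb R^R$. This takes at most $m^r(3/\eta)^r\le(5m)^{2r}$ inequalities.

These inequalities give $Y_R\succeq-2\eta\|Y_R\|I$. Hence $\operatorname{tr}Y_R\ge\|Y_R\|/2$ and $Y_R\succeq-4\eta\operatorname{tr}(Y_R)I$. Lemma 1 therefore applies to $Y_S+4\eta\operatorname{tr}(Y_S)I$, whose trace is at most $\frac32\operatorname{tr}Y_S$. Since $\|Y_-\|_F$ is the distance from $Y$ to the semidefinite cone,
$$\|(Y_S)_-\|_F\le\Big(\frac{3}{2\sqrt{r-1}}+4\eta\sqrt m\Big)\operatorname{tr}Y_S\le\frac{2\operatorname{tr}Y_S}{\sqrt{r-1}} .$$
Substitute this into (2). □

## B Proof of tightness

Until the last step, $n$ is a large power of two. We use a parameter $6\le L=O(\log n)$ and obtain the bound with $n^{6/L}$ in place of $n^{1/L}$; replacing $L$ by $6L$ gives the stated form. All implied constants are absolute.

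We use the following published results.

- **Weil's bound.** If $f$ has odd degree $g$ over $\mathbb F_n$, then $|\sum_z(-1)^{\operatorname{Tr}f(z)}|\le(g-1)\sqrt n$.
- **Matrix Chernoff** (Tropp, 2012). If independent unit vectors satisfy $\mathbb E\,a_ia_i^\top=I/n$, then $\Pr[\lambda_{\min}(\sum_{i\le s}a_ia_i^\top)\le s/(2n)]\le ne^{-s/(8n)}$.
- **Gaussian hypercontractivity** (Nelson, 1973). For $p\ge2$, the Hermite component of degree $g$ satisfies $\|f^{=g}\|_2\le(p-1)^{g/2}\|f\|_{p/(p-1)}$.
- **Level inequality** (Keller, Lifshitz and Marcus, 2023, Theorem 1.5 of the first arXiv version, with $r=2$). Let $f$ be a nonzero $\{0,1\}$-valued function on a power of a finite probability space. Suppose that fixing any $g$ coordinates, for any $g$, multiplies its mean by at most $2^g$. Then for $1\le j\le\frac14\ln(1/\mathbb Ef)$, its Efron–Stein component of degree $j$ satisfies $\|f^{=j}\|_2^2\le(\mathbb Ef)^2(C\ln(1/\mathbb Ef)/j)^j$.

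For larger $j$ we have $\|f\|_2^2\le e^{4j}(\mathbb Ef)^2$. So, for such $f$ with $\mathbb Ef\ge e^{-t}$ and $t\ge1$,
$$\|f^{=j}\|_2\le(C_1t)^{j/2}\,\mathbb Ef\qquad\text{for all }j\ge0.\tag{3}$$

### B.1 The points

Put
$$K=10L^2,\qquad s=\lceil8n\ln(4n)\rceil,\qquad b=n^{9K},\qquad\mu=(18K+2)/\sqrt n .$$
Choose distinct labels $(u_i,v_i)\in\mathbb F_n^2$ for $i\in[s]$. The *group* $\Omega_i$ consists of the $b$ unit vectors $n^{-1/2}((-1)^{\operatorname{Tr}f(z)})_{z\in\mathbb F_n}$ with
$$f(z)=\sum_{j=1}^{9K}c_jz^{2j-1}+u_iz^{18K+1}+v_iz^{18K+3},\qquad c_j\in\mathbb F_n .$$
These are cosets of a dual BCH code. By Weil's bound, $|a^\top a'|\le\mu$ for any two different vectors of $\bigcup_i\Omega_i$.

For uniform $a\in\Omega_i$, a product of two or four distinct coordinates has mean zero. For two coordinates, average over $c_1$. For four, average over $c_1$ and $c_2$, noting that $\sum z_h=0$ implies $\sum z_h^3=(z_1+z_2)(z_1+z_3)(z_2+z_3)\ne0$. Consequently, for symmetric $Q$,
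$$\mathbb E\,aa^\top=I/n,\qquad\operatorname{Var}(a^\top Qa)\le2\|Q\|_F^2/n^2 .\tag{4}$$

Let $\mathbf a=(a_1,\dots,a_s)$ be uniform on $\prod_i\Omega_i$, and let $M=\sum_ia_ia_i^\top$. Call $\mathbf a$ *typical* if
$$M\succeq \frac{s}{2n}I\qquad\text{and}\qquad\|M\|_F^2\ge s+\frac{s^2}{n}-\frac{5s}n .$$

**Lemma 2.** *The tuple $\mathbf a$ is typical with probability at least $1/2$.*

*Proof.* The first condition fails with probability at most $1/4$, by matrix Chernoff. By (4), the variables $(a_i^\top a_j)^2$, $i<j$, are uncorrelated, with mean $1/n$ and variance at most $2/n^2$. So $\|M\|_F^2$ has mean $s+s(s-1)/n$ and standard deviation at most $2s/n$. By Chebyshev's inequality, the second condition fails with probability at most $1/4$. □

### B.2 The signed measure

Let $t\ge\ln n$ be an integer and $C_0$ a large absolute constant. Put
$$\varepsilon=\frac{n^{-1/L}}{10},\quad D=4Lt,\quad\zeta=2KD\mu,\quad\delta=C_0\varepsilon^{-6}t\sqrt n\,\zeta^2,\quad\theta=1-\delta .$$
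Then $\delta=O(L^{10}n^{6/L}t^3/\sqrt n)$. We will prove $\rho\le7\delta$, so we may assume $\delta\le1/4$. Since $\sqrt n\,\zeta\ge1$, we have
$$\delta\ge C_0\varepsilon^{-6}t\zeta,\qquad D\mu\le\delta/2,\qquad t,\ D,\ 1/\delta\le\sqrt n .\tag{5}$$

Let $V$ be a set of at most $D$ vectors from distinct groups, and let $x\in[0,\theta]^V$. By Gershgorin's theorem,
$$W_V(x):=I-\sum_{a\in V}x_aaa^\top\succeq(\delta/2)I .$$
For a test function $\beta$, let $h_V(x)=\int\beta\,d\mathcal N(0,W_V(x))$.

Introduce commuting symbols $T_a$. Define $\langle\prod_{a\in V}T_a\rangle=h_V(\theta,\dots,\theta)$, and extend linearly. Thus $T_a$ means evaluation at $x_a=\theta$, and $1$ means evaluation at $x_a=0$. Let $\bar T_i$ be the average of $T_a$ over $\Omega_i$, and put
$$T_i=T_{a_i},\qquad X_i=\theta(T_i-\bar T_i),\qquad R_i=\frac{t\theta}\delta(1-\bar T_i).$$
A set as a subscript denotes a product, for example $X_I=\prod_{i\in I}X_i$. Define
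$$\Lambda_{\mathbf a}(\beta)=\sum_{I\subseteq[s],\ |I|\le D}\langle X_I\rangle .$$

This is integration against a signed combination of centered Gaussians with covariances at most $I$. Its coefficients sum to 1, and their absolute values sum to at most $n^{2D}$. If $\beta$ is a quadratic form, $h_V$ is affine in $x$, so the terms with $|I|\ge2$ vanish. By (4),
$$\Lambda_{\mathbf a}(w^\top Qw)=\operatorname{tr}Q-\theta^2\operatorname{tr}\big(Q(M-\tfrac snI)\big).$$
In particular, for typical $\mathbf a$,
$$\Lambda_{\mathbf a}(\|w\|^2)=n,\qquad\Lambda_{\mathbf a}(w^\top Mw)\le s-\theta^2s(1-5/n)\le3s\delta .\tag{6}$$

**Proposition 1.** *For every measurable $\beta:\mathbb R^n\to[e^{-t},1]$, we have $\Pr_{\mathbf a}[\Lambda_{\mathbf a}(\beta)<0]\le e^{-t}$.*

We fix such a $\beta$ throughout B.3 and B.4.

### B.3 Two estimates

Split $T_a-1=T_a^{\rm lo}+T_a^{\rm hi}$, where
$$T_a^{\rm lo}=\sum_{\nu=1}^K\frac{\theta^\nu}{\nu!}\,\partial_{x_a}^\nu\Big|_{x_a=0}.$$
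This induces splittings $X_i=X_i^{\rm lo}+X_i^{\rm hi}$ and $R_i=R_i^{\rm lo}+R_i^{\rm hi}$. Both parts of $X_i$ have mean zero over $a_i\in\Omega_i$.

Fix $P\subseteq[s]$ with $|P|\le D$, and fix the vectors $a_i$, $i\in P$. Put
$$W=I-\theta\sum_{i\in P}a_ia_i^\top,\qquad\tilde a=W^{-1/2}a,\qquad\tilde\beta(w)=\beta(W^{1/2}w).$$
Applying $T_P$ amounts to replacing $\beta$ by $\tilde\beta$ and every other vector $a$ by $\tilde a$. The standard Gaussian mean of $\tilde\beta$ is $\langle T_P\rangle\ge e^{-t}$. As $\tilde\beta\le1$,
$$\|\tilde\beta\|_{p/(p-1)}\le e^{t/p}\langle T_P\rangle\qquad(p\ge2).\tag{7}$$
If $G$ has the columns $a_i$, $i\in P$, then $W^{-1}=I+\theta G(I-\theta G^\top G)^{-1}G^\top$. Hence any vectors $a,a'$ from groups outside $P$, possibly equal, satisfy
$$|\tilde a^\top\tilde a'-a^\top a'|\le2D\mu^2/\delta\le\mu .\tag{8}$$

Put $\sigma=\sqrt{C_1st}=O(t\sqrt n)$.

**Lemma 3 (low orders).** *Let $P,U,I$ be disjoint, of total size at most $D$, with the vectors indexed by $P$ fixed. In $L^2$ of uniform $(a_i)_{i\in I}$,*
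$$\sigma^{|I|}\,\big\|\langle T_PR_U^{\rm lo}X_I^{\rm lo}\rangle\big\|_2\le\varepsilon^{6(|U|+|I|)}\langle T_P\rangle .$$

*Proof.* Let $B_g$ be the Gaussian mean of $\tilde\beta$ times the Hermite tensor of order $g$, so that $\|B_g\|^2=g!\,\|\tilde\beta^{=g}\|_2^2$. For $1\le g\le2KD$, apply hypercontractivity and (7) with $p-1=2KD/g$. Since $t/p\le g$,
$$\|B_g\|\le(2e^2KD)^{g/2}\langle T_P\rangle .$$
Write $|\nu|=\sum_i\nu_i$. The heat equation gives
$$\Big\langle T_P\prod_{i\in U\cup I}T_{a_i}^{\rm lo}\Big\rangle=\sum_{\nu\in[K]^{U\cup I}}\Big(\prod_i\frac{(-\theta/2)^{\nu_i}}{\nu_i!}\Big)\,B_{2|\nu|}\cdot\bigotimes_i\tilde a_i^{\otimes2\nu_i}.$$

For $1\le \nu\le K$, consider the map $\mathcal V_\nu$ sending a tensor $Q$ to the function $a\mapsto Q\cdot\tilde a^{\otimes2\nu}$ in $L^2(\Omega_i)$. By (8) and $b\ge\mu^{-4K}$, with $a,a'$ independent,
$$\|\mathcal V_\nu\|^4\le\|\mathcal V_\nu^*\mathcal V_\nu\|_F^2=\mathbb E(\tilde a^\top\tilde a')^{4\nu}\le(2\mu)^{4\nu}+2^{4\nu}/b\le2(2\mu)^{4\nu}.$$
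Averaging or centering the output does not increase this norm. For $\nu=1$, the centered map has norm at most $3/(\delta n)$, by (4) and $\|W^{-1}\|\le2/\delta$.

Norms multiply under tensor products of Hilbert space operators. Summing over $\nu$, each index of $U$ therefore contributes a factor $O(t\zeta/\delta)$. Each index of $I$, together with its factor $\sigma$, contributes
$$\sigma\cdot O\Big(\frac{KD}{\delta n}+\zeta^2\Big)=O\Big(\frac{t\zeta}\delta+t\sqrt n\,\zeta^2\Big).$$
For large $C_0$, both are at most $\varepsilon^6$, by (5) and the definition of $\delta$. □

Call a random tuple $(a_i)_{i\in E}$, with $a_i\in\Omega_i$, *spread* if any $g$ of its entries take prescribed values with probability at most $(2/b)^g$.

**Lemma 4 (high orders).** *Let $E$ be disjoint from $P$, with $|E|=q\le D-|P|$, and let $(a_i)_{i\in E}$ be spread. For $E_1\subseteq E$,*
$$\Big|\mathbb E\Big\langle T_P\prod_{i\in E_1}T^{\rm hi}_{a_i}\prod_{i\in E\setminus E_1}T_{a_i}^{\rm lo}\Big\rangle\Big|\le2(2n)^q\,\varepsilon^{K|E_1|}\langle T_P\rangle .$$

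*Proof.* Let $r_x(w)$ be the density of $\mathcal N(0,I-\sum_ix_i\tilde a_i\tilde a_i^\top)$ relative to the standard Gaussian. Let $\Psi(w)$ be the result of applying the displayed high and low functionals to $x\mapsto r_x(w)$. The quantity to bound is the Gaussian integral of $\tilde\beta\,\mathbb E\Psi$. Take $p=2t$. By Hölder's inequality and (7), it suffices to prove
$$\|\mathbb E\Psi\|_p\le(2n)^q\varepsilon^{K|E_1|}.$$

The $p$-th power of this norm is $\mathbb E\int\Psi_1\cdots\Psi_p$, over $p$ independent copies of the tuple. Fix these copies. They contain $pq$ *occurrences* of vectors, and each occurrence has its own variable $x$.

*A determinant formula.* Let $G_l$ have the columns $\sqrt x\,\tilde a$ of copy $l$, and put $Q_l=I-G_l^\top G_l$. The density of copy $l$ is $\det(Q_l)^{-1/2}\exp(-\frac12w^\top G_lQ_l^{-1}G_l^\top w)$. With $G=[G_1\cdots G_p]$ and $Q=\operatorname{diag}(Q_l)$, the Gaussian integral of the product of the $p$ densities is
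$$\Phi(x)=\det(Q+G^\top G)^{-1/2}=\det(I+\Xi^{1/2}\Gamma\,\Xi^{1/2})^{-1/2}.$$
Here $\Xi=\operatorname{diag}(x)$, and $\Gamma$ is the Gram matrix of the occurrences $\tilde a$ with all entries inside a single copy set to zero. The determinant is a polynomial in $x$.

*A zero-free region.* Call an occurrence *repeated* if its vector also occurs in another copy, and *single* otherwise. Let $\Gamma_0$ have entry 1 for two different occurrences of the same vector, and 0 elsewhere. Then $\Gamma_0\succeq-I$, its rows at single occurrences vanish, and the entries of $\Gamma-\Gamma_0$ are at most $2\mu$ in absolute value by (8).

Let every single variable range over the complex disc $|x|\le2/\varepsilon$. Let every repeated variable either be fixed at $\theta$ or range over the disc $|x|\le n^{-2}$. Let $\Xi_0$ be diagonal, with $\theta$ at the fixed variables and 0 elsewhere. Then $I+\Xi_0^{1/2}\Gamma_0\Xi_0^{1/2}\succeq\delta I$.

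The matrix $I+\Xi^{1/2}\Gamma\,\Xi^{1/2}$ differs from this one entrywise by at most $1/n+4\mu/\varepsilon$. By (5), the difference has norm at most $5pq\mu/\varepsilon\le\delta/2$. So all singular values are at least $\delta/2$. It follows that $\Phi$ extends holomorphically to this polydisc, with $|\Phi|\le(2/\delta)^{pq/2}\le n^{pq}$.

*Cauchy's estimates.* At a single occurrence, $T^{\rm lo}$ costs a factor at most 1, and $T^{\rm hi}$ costs at most $\sum_{\nu>K}(\varepsilon/2)^\nu\le\varepsilon^K$. At a repeated occurrence, expand either functional into an evaluation at $\theta$ and Taylor coefficients of order at most $K$. This costs at most $n^{2K+1}$. If there are $g$ repeated occurrences, then, using $1/\varepsilon\le n$,
$$\Big|\int\Psi_1\cdots\Psi_p\Big|\le n^{pq}\,\varepsilon^{Kp|E_1|}\,n^{(3K+1)g}.$$

*Averaging.* Let $g_l$ count the vectors of copy $l$ that appear in an earlier copy. Then $g\le2\sum_lg_l$. Put $z=n^{6K+2}$. Conditionally on the earlier copies, spreadness gives
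$$\mathbb E z^{g_l}\le(1+2pz/b)^q\le2^q .$$
Hence $\|\mathbb E\Psi\|_p^p\le(2n)^{pq}\varepsilon^{Kp|E_1|}$. □

### B.4 Proof of Proposition 1

Suppose that the set $\mathcal B$ of tuples with $\Lambda_{\mathbf a}(\beta)<0$ has probability greater than $e^{-t}$. Choose $J\subseteq[s]$ and vectors $\mathbf a_J$ maximizing $2^{-|J|}\Pr[\mathcal B\mid\mathbf a_J]$. Then $|J|\le2t$ and $\Pr[\mathcal B\mid\mathbf a_J]\ge e^{-t}$.

Let $\alpha$ be the uniform law on the tuples of $\mathcal B$ that extend $\mathbf a_J$. By maximality, their entries outside $J$ are spread, and (3) applies to the indicator of this section of $\mathcal B$. We will show that $\mathbb E_\alpha\Lambda_{\mathbf a}(\beta)>0$, which is a contradiction.

**Lemma 5.** *Let $P,U\subseteq J$ be disjoint, let $j\ge0$, and suppose that $q=|U|+j$ satisfies $1\le q\le D-|P|$. Then*
$$\Big|\mathbb E_\alpha\sum_{I\cap J=\emptyset,\ |I|=j}\langle T_PR_UX_I\rangle\Big|\le\varepsilon^q\langle T_P\rangle .$$

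*Proof.* Split each factor of $R_UX_I$ into its low and high parts. Let $F_{I,E_1}$ be the term whose high factors are those indexed by $E_1\subseteq U\cup I$.

*Terms with $|E_1|>q/(2L)$.* Expand each part of $X_i$ into its $a_i$ term and its group average. Adjoining independent uniform vectors preserves spreadness, so Lemma 4 applies to each resulting term.

There are at most $s^j2^q$ pairs $(I,E_1)$. Each gives $2^j$ terms, with coefficients at most $(t/\delta)^{|U|}\le n^{|U|}$. Since $K|E_1|\ge5Lq$ and $\varepsilon^L\le1/n$, the total is at most
$$n^{3q}\varepsilon^{5Lq}\langle T_P\rangle\le\varepsilon^q\langle T_P\rangle/n .$$

*Terms with $|E_1|\le q/(2L)$.* Write each high factor as the full factor minus its low part. A full factor is a combination of $1$, $T_i$ and $\bar T_i$. Condition on the vectors appearing in these symbols, and absorb them into $P$.

Absorbing $g$ vectors multiplies $\langle T_P\rangle$ by at most $(2/\delta)^{g/2}$. Indeed, the covariance decreases by a matrix of rank at most $g$ and stays above $(\delta/2)I$, so this number bounds the ratio of the two Gaussian densities.

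Now apply Lemma 3 to the remaining low factors. By (5), each index of $E_1$ costs at most $n^2$, including its factor $\sigma$ or $t/\delta$. Therefore
$$\sigma^j\|F_{I,E_1}\|_2\le\varepsilon^{6(q-|E_1|)}n^{2|E_1|}\langle T_P\rangle\le\varepsilon^{3q}n^{q/L}\langle T_P\rangle\le\varepsilon^{2q}\langle T_P\rangle .$$

Let $F_I$ be the sum of these terms over $E_1$. It depends only on $(a_i)_{i\in I}$ and has mean zero in each of these variables. The functions $F_I$ are thus orthogonal and have Efron–Stein degree exactly $j$. By (3) and Cauchy–Schwarz,
$$\Big|\mathbb E_\alpha\sum_IF_I\Big|\le(C_1t)^{j/2}s^{j/2}\max_I\|F_I\|_2\le2^q\varepsilon^{2q}\langle T_P\rangle\le\varepsilon^q\langle T_P\rangle/5 .$$
Adding the two bounds proves the lemma. □

Write each index set in the definition of $\Lambda_{\mathbf a}$ as $J'\cup I$, with $J'\subseteq J$ and $I\cap J=\emptyset$. Put $\Sigma=\sum_{P\subseteq J}\langle T_P\rangle>0$.

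*Terms with $|I|\le D-|J|$.* Every $J'$ is allowed, and
$$\sum_{J'\subseteq J}X_{J'}=\prod_{i\in J}\big(\theta T_i+\delta(1+R_i/t)\big)=\sum_{P\subseteq J}\theta^{|P|}\delta^{|J|-|P|}\,T_P\sum_{U\subseteq J\setminus P}t^{-|U|}R_U .$$
For each $P$, the term with $U=I=\emptyset$ is $\langle T_P\rangle$. By Lemma 5, the expectation of all the other terms is at most
$$\Big(\frac{(1+\varepsilon/t)^{2t}}{1-\varepsilon}-1\Big)\langle T_P\rangle\le\frac12\langle T_P\rangle$$
in absolute value. So this part of $\mathbb E_\alpha\Lambda_{\mathbf a}(\beta)$ is at least $\delta^{2t}\Sigma/2$.

*Terms with $|I|>D-|J|$.* Expand $X_{J'}$ using $X_i=\theta T_i-\theta+(\delta/t)R_i$. For each $P$ and each value of $|I|$, there are at most $3^{|J|}$ choices of $(J',U)$, with coefficients at most 1 in absolute value. We have $D-|J|\ge2Lt$ and $3\varepsilon^L\le\delta$. By Lemma 5, this part is at most
$$3^{2t}\,\varepsilon^{2Lt}\,\frac{\varepsilon}{1-\varepsilon}\,\Sigma\le\delta^{2t}\Sigma/9$$
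in absolute value. Hence $\mathbb E_\alpha\Lambda_{\mathbf a}(\beta)>0$. □

### B.5 Proof of Theorem 2

**Step 1: one cluster.** Let $k=1$, and take the points $\pm a$ for $a\in\bigcup_i\Omega_i$. Let $\mathcal C$ have size $N$, width $\ell$ and factor $\rho$. We may assume $\ell\le n$, since the bound is trivial otherwise.

For typical $\mathbf a$, the cluster $S=\{\pm a_1,\dots,\pm a_s\}$ has $\mathrm{cost}_2(S)\ge s/n$. So the affine function
$$\varphi_{\mathbf a}(d)=\frac12\sum_{i\in S}d_i-\frac{\rho s}{2n}$$
is nonnegative on $\mathcal C$, where the sum runs over the points of $S$. For a unit vector $w$, its value at $d(w^\perp)$ is
$$f_{\mathbf a}(w):=w^\top Mw-\frac{\rho s}{2n}\|w\|^2\in[0,s].$$

**Step 2: one term per constraint.** Let $\mathcal Q$ be the lifted convex set of a nonempty piece. Replace each of its constraint sets $\mathcal K$ by the corresponding projection of $\mathcal Q$. This leaves $\mathcal Q$ unchanged, and a relative interior point of $\mathcal Q$ now lies in the relative interior of every constraint.

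Apply Fenchel duality to the indicator functions of the constraints and of the affine space given by the equations (Rockafellar, 1970, Theorem 16.4). On $\mathcal Q$, it expresses $\varphi_{\mathbf a}$ as a sum of nonnegative affine functions, one for each constraint, each depending only on the variables of that constraint.

For each unit $w$, select the first piece containing $d(w^\perp)$ and the lift of least norm. This selection is measurable. Setting the terms of the other pieces to zero, we obtain
$$f_{\mathbf a}(w)=\sum_{c=1}^NF_c(\mathbf a,w),$$
where each matrix $F_c$ has entries in $[0,s]$ and rank at most $\ell+1$.

**Step 3: a nonnegative factorization.** Choose a basis of maximum volume among the finitely many rows of $F_c$. By Cramer's rule,
$$F_c(\mathbf a,w)=u(\mathbf a)^\top v(w),\qquad\|u(\mathbf a)\|_\infty\le1,$$
where $v(w)$ has at most $\ell+1$ entries, all in $[0,s]$.

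Cover this cube by a grid of step $s/((\ell+1)Nn^2)$. Write $v(w)$ as a convex combination of the corners $g$ of its cell, with measurable weights $\lambda_g(w)$. Every corner that is ever used satisfies
$$0\le u(\mathbf a)^\top g+\frac{s}{Nn^2}\le(\ell+2)s$$
for all typical $\mathbf a$. Sum over $c$ and extend homogeneously in $w$. This gives
$$f_{\mathbf a}(w)+\frac s{n^2}\|w\|^2=\sum_{g=1}^{N'}\kappa_g(\mathbf a)\,\|w\|^2\lambda_g(w/\|w\|),\tag{9}$$
with $0\le\kappa_g\le(\ell+2)s$, $0\le\lambda_g\le1$ and $N'\le N((\ell+1)Nn^2+1)^{\ell+1}$.

**Step 4: applying the signed measure.** Take $t=\lceil\ln(4N'(\ell+2)n^3)\rceil=O(\ell\log(Nn))$, and define
$$\beta_g(w)=e^{-t}+\frac{\|w\|^2\lambda_g(w/\|w\|)}{2n^2}\,\mathbf 1[\|w\|\le n]\ \in[e^{-t},1].$$
By Lemma 2, Proposition 1 and a union bound, some typical $\mathbf a$ satisfies $\Lambda_{\mathbf a}(\beta_g)\ge0$ for all $g$.

Apply $\Lambda_{\mathbf a}$ to (9). The ball $\|w\|\le n$ contributes at least $-2n^2N'(\ell+2)se^{-t}\ge-s/n$. Its complement contributes at most $2s\,n^{2D}e^{-n}\le s/n$ in absolute value, by Gaussian tail bounds and $D\le\sqrt n$. With (6), we get
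$$3s\delta-\frac{\rho s}2+\frac sn\ge-\frac{2s}n .$$
Hence $\rho\le7\delta=O(L^{10}n^{6/L}t^3/\sqrt n)$.

**Step 5: general $n$.** Perform the construction in the first $n_0$ coordinates, where $n_0$ is the largest power of two not exceeding $n$. Add the points $\pm se_h$, $h>n_0$, to the instance and to every cluster $S$. We still have $\mathrm{cost}_2(S)\ge s/n_0$. The new points lie on $w^\perp$ for every $w\in\mathbb R^{n_0}$, so Steps 1–4 apply with $n_0$ in place of $n$.

**Step 6: general $k$.** For $j=2,\dots,k$, choose $k(n-1)+1$ points on the hyperplane $x_1=j$, any $n$ of them affinely independent. Multiply all these points by a large number $\tau$ and add them to the instance. Let $B$ consist of $S$ and the added points. The added points can be covered by $k-1$ hyperplanes, so $\mathrm{OPT}_{\mathcal C}(B)\le\mathrm{cost}_{\mathcal C}(S)$.

We claim that $\mathrm{OPT}_2(B)\ge s/n_0$ for large $\tau$. Consider a solution of smaller cost. For each $j$, some cluster contains $n$ of the points lying on $x_1=\tau j$. After rescaling by $1/\tau$, the hyperplane of this cluster tends to $x_1=j$ as $\tau\to\infty$, uniformly over such solutions.

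For large $\tau$, these $k-1$ clusters are therefore distinct, and their hyperplanes are too far from $S$ to be assigned any of its points. So $S$ lies in the remaining cluster, which costs at least $s/n_0$. This proves the claim.

It follows that $\mathrm{cost}_{\mathcal C}(S)\ge\rho s/n_0$, which is all that Step 1 needs. The instance has at most $2sb+2n+k^2n\le n^{O(L^2)}+k^2n$ points, and it does not depend on $N$ or $\ell$. □
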